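# Survey propagation for CDMA multiuser detection with a negative Parisi parameter

Claude

*Autonomous unpublished manuscript*

In code division multiple access (CDMA), many users share one channel, each modulating a binary symbol with an individual spreading code. The base station knows the codes and must recover the symbols from their noisy sum. Belief propagation (BP) approximates the Bayesian solution cheaply, but it must be supplied with a noise level. If the value supplied is too small, BP amplifies small perturbations and stops converging. The onset coincides with the de Almeida–Thouless (AT) instability of the replica symmetric (RS) solution [1].

As a remedy, Kabashima [2] derived a detector from survey propagation (SP). It contains the Parisi parameter $x$ of one-step replica symmetry breaking (1RSB), which equilibrium theory places in $(0,1]$. Similar algorithms were later developed for low-rank matrix estimation [3] and generalized linear models [4], with $x$ treated as a free parameter. In [3] a stability criterion is derived and evaluated numerically, and SP is found to converge in a larger region than BP.

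We ask for which $x$ the remedy works on every channel, in the sense that the product of the AT amplification factors along a run stays bounded. The answer is exactly $x\le0$, outside the equilibrium range.

- For $x<0$ the products are summable, at every system size, load and noise level. In the large system limit, runs with identically distributed starting points therefore merge, and the estimates converge whenever the macroscopic variables do.
- Every $x>0$ fails at low load once the assumed noise is small enough.
- The endpoint $x=-\infty$ has a variational meaning. For all parameters, the global minimum of the ordinary Bethe free energy converges to the least value taken at a stable macroscopic fixed point of SP with $x=-\infty$.¹

> ¹ For linear models with matched noise, this free energy was studied for a spherical prior in [5], and a local minimizer was analysed in [6]. Non-convex minima were computed in [7] by matching Gordon's bound with message passing, under a stability assumption. We follow that plan, but prove the stability and need a bound beyond Gordon's. The solutions with $\lambda>0$ below resemble the $B\ne0$ branch of Bray and Moore [8].

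We consider $K$ users, $N$ chips and a fixed load $\beta=K/N$. The received signal is
$$y=Ab^0+\sigma_0n,\qquad A=(s_{\mu k}/\sqrt N).$$
Here $b^0\in\{\pm1\}^K$ is fixed, $n$ is standard Gaussian, and the $s_{\mu k}$ are independent uniform signs or independent standard Gaussians. The true noise level is $\sigma_0>0$ and the assumed one is $\sigma>0$. A bar denotes an average over users, and $G$ is a standard Gaussian variable.

The survey of a user with mean field $h$ is the probability law
$$\nu_h(d\xi)\propto(\cosh\xi)^x\,e^{-(\xi-h)^2/2D}\,d\xi .$$
Put $f(h)=\nu_h(\tanh\xi)$ and $g(h)=\nu_h(1-\tanh^2\xi)$, so that $f'=g+x\,\mathrm{Var}_{\nu_h}(\tanh\xi)$. With $f_t,g_t$ defined by $D=D_t$ and $\eta_t(r)=f_t(r/V_t)$, the detector of [2] reads
$$r^t=m^{t-1}+A^{\mathsf T}z^t,\qquad m^t=\eta_t(r^t),\qquad z^{t+1}=y-Am^t+\beta\,\overline{\eta_t'}\,z^t,\tag{1}$$
$$V_{t+1}=\sigma^2+\beta\,\overline{f_t'},\qquad v_{t+1}=\sigma^2+\beta\,\overline{g_t},\qquad D_{t+1}=\frac{\beta\,\overline{\mathrm{Var}(\tanh\xi)}}{v_{t+1}V_{t+1}}.\tag{2}$$
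The averages in (2) are taken at $h=r_k^t/V_t$. The run starts from $m^0\in[-1,1]^K$ and $z^1=y-Am^0$.²

> ² In the notation of [2], $V_{t+1}=\sigma^2+\Xi^t$, $z^t=V_ta^t/\sigma^2$ and $\Delta^t=\sigma^4D_t$. There $\Delta^t$ is printed with the factor $\sigma^2$. The Gaussian reduction of the survey equations gives $\sigma^4$, which is also needed to recover the AT condition, and we use this value.

By (2),
$$\lambda_t:=\frac1{V_t}-\frac1{v_t}=-xD_t,$$
and we impose this relation at $t=1$ too. The choice $D_1=0$ gives BP.

Let $T_\lambda$ be the inverse of $m\mapsto\operatorname{artanh}m+\lambda m$. As $x\to-\infty$ at fixed $\lambda>0$, Laplace's method gives
$$f=T_\lambda,\qquad g=1-T_\lambda^2,\qquad f'=\frac g{1+\lambda g}.\tag{3}$$
This defines the detector at $x=-\infty$. For every $x$, the AT factor of update $t$ is
$$\kappa_t=\beta\,\overline{(\eta_t')^2}.$$

Our first result involves no randomness.

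**Theorem 1.** *Let $-\infty\le x<0$ and $0<V_1<v_1$. Put $\omega_t=\lambda_tV_t^2$ and $c_0=\sigma^2/(\beta(\sigma^2+\beta))$. For every $K$, $N$, $A$, $y$ and $m^0$, all $\omega_t$ are positive, and*
$$\kappa_t\,\omega_t\,(1+c_0\omega_{t+1})\le\omega_{t+1},\qquad\sum_{t\ge1}\kappa_1\cdots\kappa_t\le\frac1{c_0\omega_1}.\tag{4}$$

For finite $x$ we have $\omega_t=|x|V_t^2D_t$. Thus any amplification must be paid for by a widening of the surveys, and their width is bounded.

*Proof.* We first show that, for $\lambda>0$,
$$0<f'\le\frac g{1+\lambda g}.\tag{5}$$
For $x=-\infty$ this is (3). For finite $x$, write $\nu_h\propto e^{-\mathcal U}$ with $\mathcal U=|x|\log\cosh\xi+(\xi-h)^2/2D$. Then $f'=\mathrm{Cov}(\tanh\xi,\xi)/D>0$.

The identity $\nu_h(\mathcal U')=0$ says that $h-\nu_h(\xi)=\lambda f$. Differentiating in $h$ gives $\lambda f'=1-\mathrm{Var}(\xi)/D$. The Cramér–Rao inequality gives
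$$\mathrm{Var}(\xi)\ge\frac1{\nu_h(\mathcal U'')}=\frac D{1+\lambda g}.$$
This proves (5). In particular $f'<g\le1$, so $\sigma^2<V_{t+1}<v_{t+1}\le\sigma^2+\beta$ and $\lambda_{t+1}>0$.

Inequality (5) implies $f'^2/g\le f'-\lambda f'^2$. By Cauchy–Schwarz,
$$\big(\overline{f'}\big)^2\le\overline g\;\overline{f'^2/g}\le\overline g\,\big(\overline{f'}-\lambda\,\overline{f'^2}\big).$$
Writing $(V,v)=(V_{t+1},v_{t+1})$, we obtain
$$\kappa_t\omega_t=\beta\lambda_t\overline{f_t'^2}\le\frac{(V-\sigma^2)(v-V)}{v-\sigma^2}.$$
Since $\omega_{t+1}=V(v-V)/v$, the ratio of $\omega_{t+1}$ to the right side is
$$1+\frac{\sigma^2\omega_{t+1}}{V(V-\sigma^2)}\ge1+c_0\omega_{t+1}.$$
This is the first claim.

With $\Pi_t=\kappa_1\cdots\kappa_t$ and $\Pi_0=1$, the first claim reads $\Pi_t/\omega_{t+1}+c_0\Pi_t\le\Pi_{t-1}/\omega_t$. Summing over $t$ gives the second. ∎

For finite $x$, the first inequality in (4) implies $\kappa_tV_t^2D_t\le V_{t+1}^2D_{t+1}\le\beta$. Letting $x\uparrow0$ at fixed $V_1$ and $D_1>0$ shows that at $x=0$ the products are still bounded, by $\beta/(V_1^2D_1)$.

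To interpret (4) we use state evolution, proved for Gaussian codes in [9,10] and for binary codes in [11]. Let $m_k^0=b_k^0X_{0,k}$, where the $X_{0,k}$ are i.i.d. and independent of the codes and the noise. Fix the number of updates and let $K\to\infty$. Then the following hold in probability.

- The user averages in (1) and (2) converge to expectations.
- The empirical laws of $(b_k^0r_k^t)_t$ and $(z_\mu^t)_t$ converge in the Wasserstein distance $W_2$ to the laws of $(1+Z_t)_t$ and $(Z_t)_t$.

Here $Z$ is a centred Gaussian process independent of $X_0$, with
$$EZ_{s+1}Z_{t+1}=\sigma_0^2+\beta E(1-X_s)(1-X_t),\qquad X_t=\eta_t(1+Z_t)\quad(t\ge1).\tag{6}$$
The same holds jointly for two runs on the same data. With $\tau_t^2=EZ_t^2$, the resulting recursion for $(\tau_t,V_t,v_t)$ is the natural iteration of the 1RSB saddle point equations. The proof of Theorem 1 applies to it unchanged.

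Consider two runs with the same $V_1,v_1,D_1$, started from i.i.d. pairs $(X_{0,k},\tilde X_{0,k})$ with equal marginals. They share one macroscopic trajectory. Put $\rho_t=\lim_K\overline{(m^t-\tilde m^t)^2}$.

By (6), $Z_t$ and $\tilde Z_t$ have correlation $\varrho=1-\beta\rho_{t-1}/2\tau_t^2\in[0,1]$. If $a_j$ are the orthonormal Hermite coefficients of $\eta_t(1+\tau_tG)$, then $\rho_t=2\sum_ja_j^2(1-\varrho^j)$. The bounds $j(1-\varrho)-\binom j2(1-\varrho)^2\le1-\varrho^j\le j(1-\varrho)$ give
$$\kappa_t\rho_{t-1}-\tfrac14\beta^2E[\eta_t''^2]\,\rho_{t-1}^2\le\rho_t\le\kappa_t\rho_{t-1}.\tag{7}$$
So $\kappa_t$ is the amplification factor of small perturbations. We call a fixed point of the natural iteration *stable* if $\kappa\le1$. The next lemma is Bolthausen's argument [12].

**Lemma 2.** *Suppose in (6) that $\tau_t\to\tau$ and $\eta_t\to\eta$, where $\eta$ is smooth and nonconstant and $\beta E\eta'(1+\tau G)^2\le1$. Then $EZ_sZ_t\to\tau^2$ as $s,t\to\infty$.*

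*Proof.* For centred Gaussians $Z,Z'$ of variance $\tau^2$ and covariance $C$, let
$$\varphi(C)=\sigma_0^2+\beta E(1-\eta(1+Z))(1-\eta(1+Z')).$$
By the Hermite expansion, $\varphi$ is increasing and strictly convex on $[0,\tau^2]$. Also $\varphi(\tau^2)=\tau^2$ and $\varphi'(\tau^2)\le1$. Hence $\varphi(C)>C$ for $0\le C<\tau^2$.

By (6), $C_*=\liminf_{s,t\to\infty}EZ_sZ_t$ is nonnegative and satisfies $C_*\ge\varphi(C_*)$. Therefore $C_*=\tau^2$. ∎

**Corollary 3.** *Let $-\infty\le x<0$ and $0<V_1<v_1$, with any $\beta,\sigma,\sigma_0>0$.*

*(i) Two runs as above merge: $\sum_{t\ge1}\rho_t\le\rho_0/(c_0\omega_1)$.*

*(ii) Every fixed point with $V<v$ has $\kappa\le1/(1+c_0\omega)<1$.*

*(iii) If the natural iteration converges, its limit is stable and $\lim_{s,t\to\infty}\lim_K\overline{(m^s-m^t)^2}=0$.*

*(iv) A stable fixed point exists.*

*Proof.* Parts (i) and (ii) follow from (4) and (7). In (iii), bounded products force $\kappa\le1$, and Lemma 2 applies.

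For (iv), take $(\tau^2,v,\lambda)$ in the box $[\sigma_0^2,\sigma_0^2+4\beta]\times[\sigma^2,\sigma^2+\beta]\times[0,\sigma^{-2}]$, and put $V=v/(1+\lambda v)$. The ratio $\tilde\kappa=\beta E(g-f')/(\lambda vV)$ extends continuously to $\lambda=0$, where it equals $\kappa$. Update $\tau^2$ and $v$ as in the natural iteration, and replace $\lambda$ by the projection of $\lambda+\tilde\kappa-1$ onto $[0,\sigma^{-2}]$. By Brouwer's theorem this map has a fixed point.

If $\lambda=0$ there, then $\kappa\le1$. Otherwise
$$\tilde\kappa=\frac{v-\sigma^2-\beta Ef'}{v-V}.$$
At $\lambda=\sigma^{-2}$ we would have $V<\sigma^2$ and hence $\tilde\kappa<1$, which is impossible. So $\tilde\kappa=1$. This is the remaining fixed point equation, and (ii) applies. ∎

Positive $x$ behaves in the opposite way.

**Theorem 4.** *Let $\beta\le\sigma_0$. There is $C_1=C_1(\beta,\sigma_0)$ such that, if $\min(x,1)\ge C_1\sigma^2$, every trajectory of the natural iteration has $\kappa_t\ge2$ for all large $t$. Two runs with $\rho_0>0$ then have $\limsup_t\rho_t>0$.*

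*Proof.* The function $\eta_t$ increases from $-1$ to $1$, and $1+Z_t$ has density at most $1/(\sqrt{2\pi}\sigma_0)$. Hence
$$V_{t+1}=\sigma^2+\beta V_tE\eta_t'\le\sigma^2+0.8\,V_t,$$
and eventually $V_t\le6\sigma^2$.

The convex function $\Phi(h)=x^{-1}\log E(2\cosh(h+\sqrt DG))^x$ has derivative $f$. Moreover,
$$e^{x\Phi(h)}\ge e^{xh+x^2D/2},\qquad e^{x\Phi(0)}\le2^{x+1}e^{x^2D/2}.$$
With $x_1=\min(x,1)$ it follows that $hf(h)\ge\Phi(h)-\Phi(0)\ge h-2/x_1$. So $f(4/x_1)\ge1/2$ for every $D\ge0$.

Thus $\eta_t$ eventually rises by at least $1$ across $[-r_0,r_0]$, where $r_0=24\sigma^2/x_1$. If $C_1\ge24$, then $r_0\le1$. Since $\sigma_0^2\le\tau_t^2\le\sigma_0^2+4\beta$, the density of $1+Z_t$ on $[-1,1]$ is at least some $p_0(\beta,\sigma_0)>0$. Cauchy–Schwarz gives $\kappa_t\ge\beta p_0/(2r_0)$, which is at least $2$ for large $C_1$.

Finally, $\rho_t>0$ for all $t$, and $\eta_t''$ is bounded uniformly in $t$. The lower bound in (7) then excludes $\rho_t\to0$. ∎

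The proof includes $D=0$. So for $\beta\le\sigma_0$ and small $\sigma$, every RS fixed point violates the AT condition.

We next identify what the detector computes at $x=-\infty$. Let $H(m)$ be the entropy of a sign with mean $m$. Up to a constant, the Bethe (TAP) free energy is
$$F(m)=\frac{\|y-Am\|^2}{2\sigma^2N}+\frac12\log\big(\sigma^2+\beta\,\overline{1-m^2}\big)-\beta\,\overline{H(m)},\qquad m\in[-1,1]^K.$$
Its stationary points are the fixed points of BP.

At $x=-\infty$, a fixed point of the natural iteration is a triple $(\tau,V,v)$ with $\lambda=1/V-1/v\ge0$ such that $X=T_\lambda((1+\tau G)/V)$ satisfies
$$\tau^2=\sigma_0^2+\beta E(1-X)^2,\qquad V=\sigma^2+\beta ET_\lambda',\qquad v=\sigma^2+\beta E(1-X^2).\tag{8}$$
Let $\mathcal S$ be the set of stable triples. By Corollary 3, it consists of all solutions with $V<v$, together with the RS solutions ($V=v$) that satisfy the AT condition. Assign to a triple the value
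$$\mathcal F=\frac{\sigma^2\tau^2}{2V^2}+\frac12\log v-\beta EH(X).$$

**Theorem 5.** *Let $\beta,\sigma,\sigma_0>0$, with binary or Gaussian codes.*

*(a) The minimum $\mathcal F_*=\min_{\mathcal S}\mathcal F$ is attained, and $\min_mF(m)\to\mathcal F_*$ in probability.*

*(b) Suppose that every minimizing triple has $V<v$, as is the case when every RS solution violates the AT condition. Let $\hat m$ minimize $F$. Then the $W_2$ distance from the empirical law of $b_k^0\hat m_k$ to the set of laws of $X$ at minimizing triples tends to $0$ in probability. If the minimizing triple is unique, the bit error rate of $\operatorname{sgn}\hat m$ tends to $P(G>1/\tau)$.*

*(c) Suppose $\beta\le2\sigma_0^2$. Run (1) from $m^0=0$, holding $\eta_t=T_\lambda(\cdot/V)$ fixed at a minimizing triple. Then $\lim_t\lim_KF(m^t)=\mathcal F_*$.*

Thus, for $\beta\le2\sigma_0^2$, the function $F$ can be minimized to any fixed accuracy in $O(NK)$ operations, on either side of the AT line.

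The lower bound on $F$ rests on an extension of Gordon's inequality [13]. Its proof combines Guerra's interpolation [14], the simplest Ghirlanda–Guerra identities [15] and Mourrat's contact point argument [16]. Much more elaborate free energy results for perceptrons have appeared recently [17,18]. We prove the version that we need.

**Lemma 6.** *Let $B$ be an $N\times(K+1)$ matrix with independent $\mathcal N(0,1/N)$ entries. Let $S$ be a finite subset of the sphere $\|d\|^2=N\tau^2$, let $\psi:S\to\mathbb R$, and fix $\ell\ge1$. Write $\mathsf L[u]=\ell^{-1}\log\sum_{d\in S}e^{\ell u(d)}$. For $s>0$ and $0\le c\le\tau^2$, put*
$$W=s+\tau^2-c,\qquad p=\frac c{W^2},\qquad p'=\frac1s-\frac1W,\qquad\theta=\sqrt{p+p'},$$
$$J=-\frac{\theta^2s}2+\frac12\log\frac sW-\frac c{2W}+\frac{pc}2.$$
*Let $\xi,\xi'$ be independent standard Gaussian vectors, and let $E'$ average over primed variables. Then*
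$$\frac1NE\,\mathsf L\big[\psi-\theta\sqrt N\|Bd\|\big]\le\frac1NE\log E'e^{\mathsf L[\psi+(\sqrt p\,\xi+\sqrt{p'}\xi')\cdot d]}+J-\frac{\theta^2\tau^2}2+o(1).$$
*The error is uniform in $S$, $\psi$ and $c$, and in $s,\tau$ within compact subsets of $(0,\infty)$.*

*Proof. Interpolation.* Let $U(w)=-\theta\sqrt{N(1+\|w\|^2)}$, which differs from $-\theta\sqrt N\|w\|$ by $O(\sqrt N)$. Take further independent standard Gaussian vectors $\zeta,\zeta',\chi,\chi'$, and fix $\delta>0$. For $t\in[0,1]$, $\gamma\in[0,\tau^2]$ and $\alpha,\alpha'\in[0,2\delta]$, define
$$w(d)=\sqrt t\,Bd+\sqrt{1-t}\,\big(\sqrt\gamma\,\zeta+\sqrt{\tau^2-\gamma}\,\zeta'\big),$$
$$\mathcal H(d)=\psi(d)+U(w(d))+\big[\sqrt{1-t}\,(\sqrt p\,\xi+\sqrt{p'}\xi')+\alpha\chi+\alpha'\chi'\big]\cdot d,$$
$$\hat\Psi=\frac1N\log E'e^{\mathsf L[\mathcal H]}+\frac{(1-t)p\gamma}2,\qquad\Psi=E\hat\Psi.$$

Draw a sample by first tilting the primed variables by $e^{\mathsf L[\mathcal H]}$, and then choosing $d$ with weight $e^{\ell\mathcal H(d)}$. Put $u=\nabla U(w(d))$, so that $\|u\|^2\le N\theta^2$. Let $\langle\cdot\rangle$ average over independent samples, and set
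$$R_{ij}=d^i\cdot d^j/N,\qquad P_{ij}=u^i\cdot u^j/N,\qquad R=E\langle R_{12}\rangle,\qquad P=E\langle P_{12}\rangle.$$
Note that $R\in[0,\tau^2]$. Let $R^*,P^*$ be the overlaps of two samples that share their primed variables.

The variance of $w(d)$ does not depend on $t$ or $\gamma$, so the second derivatives of $U$ cancel in Gaussian integration by parts. This gives
$$\partial_t\Psi=-\frac{\theta^2\tau^2}2-\frac{\ell-1}2E\langle(\tau^2-R^*)(\theta^2-P^*)\rangle-\frac12E\langle(R_{12}-\gamma)(P_{12}-p)\rangle,\tag{9}$$
$$\partial_\gamma\Psi=\tfrac12(1-t)(p-P),\qquad0\le\partial_\alpha\Psi,\ \partial_{\alpha'}\Psi\le4\ell\tau^2\delta.$$
The middle term of (9) is nonpositive.

Put $\Lambda=8\ell\tau^2$ and
$$\Theta(t)=\max_{\gamma,\alpha,\alpha'}\big\{\Psi-\Lambda(\alpha-\delta)^2-\Lambda(\alpha'-\delta)^2\big\}.$$
This function is Lipschitz, and for almost every $t$ its derivative equals $\partial_t\Psi$ at a maximizer. There $\alpha,\alpha'\in[\delta/2,3\delta/2]$. Optimality in $\gamma$ gives $(R-\gamma)(P-p)\ge0$. We claim that, at the maximizer,
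$$E\langle R_{12}P_{12}\rangle\ge RP-o(1).\tag{10}$$

*Proof of (10).* The function $\hat\Psi$ is convex in $\alpha$, with derivative $\langle\chi\cdot d\rangle/N$. Its second derivative is at least $N$ times the $\langle\cdot\rangle$-variance of $\chi\cdot d/N$. At the maximizer $\partial_\alpha^2\Psi\le2\Lambda$, so this variance has expectation $O(1/N)$.

Gaussian concentration gives $E|\hat\Psi-\Psi|=O(N^{-1/2})$. Maximality gives $\Psi(\alpha\pm\epsilon)-\Psi(\alpha)\le\pm\epsilon\,\partial_\alpha\Psi+\Lambda\epsilon^2$. By convexity,
$$E|\partial_\alpha\hat\Psi-\partial_\alpha\Psi|\le\Lambda\epsilon+O(N^{-1/2}/\epsilon).$$
Take $\epsilon=N^{-1/4}$, and argue in the same way for $\alpha'$. We conclude that $Y=(\chi/\alpha-\chi'/\alpha')\cdot d/N$ concentrates in $L^1$ around its mean.

Let $\hat d$ be the mean of $d$ given the primed variables. For a bounded function $\Upsilon$ of $(d^i,u^i)_{i\le j}$, integration by parts in $\chi$ and in the copy of $\chi'$ belonging to sample 1 gives
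$$E\langle Y^1\Upsilon\rangle=E\Big\langle\Upsilon\Big[\sum_{i=2}^jR_{1i}-jR_{1,j+1}+\frac{\ell-1}N\sum_{i=2}^jd^1\cdot(d^i-\hat d^i)\Big]\Big\rangle.\tag{11}$$

The last sum is negligible. For a unit vector $e$, let $\partial_e$ differentiate in $\chi'$. Then
$$0\le\langle(e\cdot\chi'-\partial_e\mathsf L)^2\rangle=1-\langle\partial_e^2\mathsf L\rangle=1-\ell\alpha'^2\langle(e\cdot(d-\hat d))^2\rangle.$$
Since $d^1$ is independent of sample $i$, each $d^1\cdot(d^i-\hat d^i)/N$ has mean square $O(1/N)$.

Taking $j=1$ in (11) shows that $E\langle Y\rangle=-R$. Taking $(j,\Upsilon)=(2,P_{12})$ and $(3,P_{23})$ then gives
$$E\langle P_{12}(R_{12}-2R_{13})\rangle=-RP+o(1),\qquad E\langle P_{12}(2R_{13}-3R_{34})\rangle=-RP+o(1).$$
Consequently,
$$\tfrac13\big(E\langle R_{12}P_{12}\rangle-RP\big)+o(1)=E\langle P_{12}(R_{12}-2R_{13}+R_{34})\rangle=\frac{E\|\langle ud^{\mathsf T}\rangle-\langle u\rangle\langle d\rangle^{\mathsf T}\|_F^2}{N^2}\ge0.$$
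This proves (10).

*Endpoints.* By (9) and (10), $\Theta(1)\le\Theta(0)-\theta^2\tau^2/2+o(1)$. Removing $\alpha$ and $\alpha'$ costs $O(\ell\delta^2)$, and we send $\delta\to0$ after $N\to\infty$. At $t=1$ we obtain the left side of the lemma. At $t=0$ we obtain the first term on the right, plus
$$\max_\gamma\Big\{\frac1NE\log E'e^{U(\sqrt\gamma\zeta+\sqrt{\tau^2-\gamma}\,\zeta')}+\frac{p\gamma}2\Big\}.$$

As $U$ is Lipschitz, we may normalize $\|\zeta\|^2=N$ at cost $o(1)$. We use the identity
$$e^{-\theta\sqrt N\|w\|}=\int_0^\infty\frac{\theta\sqrt N}{\sqrt{2\pi s'}}\,e^{-\|w\|^2/2s'-N\theta^2s'/2}\,ds'$$
and integrate over $\zeta'$. Up to $o(1)$, the maximum above is then at most the supremum of
$$-\frac{\theta^2s'}2+\frac12\log\frac{s'}{W'}-\frac\gamma{2W'}+\frac{p\gamma}2,\qquad\gamma=s'+\tau^2-W',$$
over $0<s'\le W'\le s'+\tau^2$.

The Hessian in $(s',W')$ has diagonal entries $-1/2s'^2$ and $1/2W'^2-(s'+\tau^2)/W'^3\le-1/2W'^2$. Its off-diagonal entry is $1/2W'^2$. The function is therefore concave on this convex domain. Its gradient vanishes at $(s,W)$, where its value is $J$. ∎

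*Proof of Theorem 5.* Changing the signs of columns, we may assume $b^0=\mathbf 1$.

*Step 1: every stable triple is achieved.* Start (1) from i.i.d. copies of $X$, with $(V_1,v_1)=(V,v)$. The macroscopic trajectory is then constant, and in the limit
$$y-Am^t=z^{t+1}-(1-\sigma^2/V)z^t.$$
By Lemma 2, $\lim_t\lim_K\|y-Am^t\|^2/N=\sigma^4\tau^2/V^2$. Hence $\lim_t\lim_KF(m^t)=\mathcal F$.

The same argument proves (c), given (a), once we know that $\tau_t\to\tau$. The function $(1-\eta)^2$ is monotone with total variation $4$. Therefore
$$\Big|\frac d{d\tau^2}E(1-\eta(1+\tau G))^2\Big|\le\frac2{\sqrt{2\pi e}\,\tau^2}<\frac{0.49}{\sigma_0^2}\qquad(\tau\ge\sigma_0).$$
For $\beta\le2\sigma_0^2$ the recursion for $\tau_t^2$ is thus a contraction.

*Step 2: a bound on each slice.* In Steps 2 and 3 the codes are Gaussian. For $M^2\le Q\le1$, put
$$\tau_Q^2=\sigma_0^2+\beta(1-2M+Q),\qquad v_Q=\sigma^2+\beta(1-Q),\qquad\theta_Q=\tau_Q/v_Q.$$
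Let $\phi_\lambda(h)=\max_{|m|\le1}\{hm+H(m)-\lambda m^2/2\}$, so that $\phi_\lambda'=T_\lambda$ and $\phi_0=\log2\cosh$. Define
$$\Gamma(\theta,a,\lambda)=\beta\Big[E\phi_\lambda(a+\theta G)-aM+\frac{\lambda Q}2\Big]-\theta\tau_Q+\frac{\sigma^2\theta^2}2-\frac12\log v_Q,$$
$$\mathcal G(M,Q)=\inf_{\theta\ge0,\,a,\,\lambda\ge0}\Gamma,\qquad\mathcal R(M,Q)=\inf_a\Gamma(\theta_Q,a,0).$$
Clearly $\mathcal G\le\mathcal R$.

Restrict the $m_k$ to a grid of mesh $\epsilon$. With high probability this changes $F$ by an amount that vanishes with $\epsilon$. The grid splits into polynomially many slices on which $\overline m=M$ and $\overline{m^2}=Q$. We claim that, with high probability, on all slices,
$$-F\le\min\Big\{\mathcal G(M,Q),\ \min_{M^2\le q\le Q}\mathcal R(M,q)\Big\}+o(1).\tag{12}$$

Put $d=(\sigma_0\sqrt N,\mathbf 1-m)$, $B=(n/\sqrt N,A)$ and $\psi=\sum_kH(m_k)$. Then $y-Am=Bd$ and $\|d\|^2=N\tau_Q^2$. For every $\theta$,
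$$-NF\le\psi-\theta\sqrt N\|Bd\|+\frac N2(\sigma^2\theta^2-\log v_Q).$$
The maximum over a slice and $\mathsf L$ differ by at most $K\ell^{-1}\log(3/\epsilon)$, and we send $\ell\to\infty$ after $N\to\infty$. By Gaussian concentration, it suffices to bound expectations.

On a slice, for any vector $h$ and any $a,\lambda$,
$$\psi+h\cdot d\le h_0\sigma_0\sqrt N+\sum_k\Big[h_k+\phi_\lambda(a-h_k)-aM+\frac{\lambda Q}2\Big].\tag{13}$$

First apply Lemma 6 with $c=\tau_Q^2$ and $s=\tau_Q/\theta$. Then $p'=0$ and $J-\theta^2\tau_Q^2/2=-\theta\tau_Q$, so (13) gives the bound $\Gamma(\theta,a,\lambda)$. The function $\Gamma$ increases in $\theta$ beyond $\tau_Q/\sigma^2$, and below that value it is Lipschitz in $\theta$ uniformly in $a,\lambda$. Hence $s$ can be kept in a compact set, at arbitrarily small cost. This gives the bound $\mathcal G$.

Next take $s=v_Q$ and $c=\tau_q^2$, so that $W=v_q$ and $p=\theta_q^2$. Use (13) with $\lambda=0$ and with $a+p'$ in place of $a$. Since $(1-b)^2/2=1-b$ for $b=\pm1$,
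$$E'e^{h_k}\,2\cosh(a+p'-h_k)=e^{\sqrt p\,\xi_k+p'}\,2\cosh(a-\sqrt p\,\xi_k).$$
The first term on the right of Lemma 6 is therefore at most
$$\beta\big[E\phi_0(a+\theta_qG)-aM\big]+\frac{p'}2(\tau_Q^2+v_Q-\sigma^2).$$
Add $J-\theta^2\tau_Q^2/2+(\sigma^2\theta^2-\log v_Q)/2$, and use $v_Q+\tau_Q^2-\tau_q^2=v_q$. The result is
$$\beta\big[E\phi_0(a+\theta_qG)-aM\big]-\frac{\tau_q^2}{v_q}+\frac{\sigma^2\tau_q^2}{2v_q^2}-\frac12\log v_q.$$
Its infimum over $a$ is $\mathcal R(M,q)$. This proves (12).

*Step 3: the largest bound belongs to a stable triple.* For $|M|<1$, let $a$ be the minimizer in $\mathcal R(M,q)$, and put
$$e(M,q)=E\tanh^2(a+\theta_qG)-q.$$
At $(\theta_q,a,0)$ the gradient of the convex function $\Gamma$ is $-\beta e\,(\theta_q,0,\tfrac12)$. Hence $\mathcal G=\mathcal R$ wherever $e=0$. Also
$$\partial_q\mathcal R=-\beta\,\theta_q\,(\partial_q\theta_q)\,e,\qquad\partial_q\theta_q>0.\tag{14}$$
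Since $e(M,M^2)>0>e(M,1)$, the function $e(M,\cdot)$ has a first zero $q_1(M)$.

Let $\Omega$ be the compact set of pairs $(M,Q)$ for which $|M|=1$, or $e(M,\cdot)\ge0$ on $[M^2,Q]$. Outside $\Omega$ we use (12) with $q=q_1(M)$. Thus
$$\max(-F)\le\mathcal G_*+o(1),\qquad\mathcal G_*=\max_\Omega\mathcal G.$$
The maximum exists by upper semicontinuity. Let $(M,Q)$ attain it.

For any random variable $X\in[-1,1]$ with mean $M$ and second moment $Q$, the definition of $\phi_\lambda$ gives
$$\mathcal G\ge\beta EH(X)-\frac{(\tau_Q-\beta EGX)_+^2}{2\sigma^2}-\frac12\log v_Q.$$
Equality holds when $Q=M^2$, as one sees by taking $a=\lambda M$ and $\lambda\to\infty$. Since $H$ has infinite slope at $\pm1$, the maximizer has $|M|<1$. The choice $X=M+\epsilon\operatorname{sgn}G$ gains order $\epsilon$ and loses order $\epsilon^2$, so $Q>M^2$.

If $Q>q_1(M)$, then (14) gives $\mathcal G(M,Q)\le\mathcal R(M,q_1)=\mathcal G(M,q_1)$. We may therefore assume $M^2<Q\le q_1(M)$.

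Throughout this range, $\Gamma$ is coercive on $\theta,\lambda\ge0$: insert $m=M\pm\epsilon$ in the definition of $\phi_\lambda$. Also $\partial_\theta\Gamma<0$ at $\theta=0$. The function $\Gamma$ extends smoothly to $\lambda>-1$. With $X=T_\lambda(a+\theta G)$ and $\mathbf e=(G,1,-X)$, its Hessian is
$$\beta E[T_\lambda'\,\mathbf e\mathbf e^{\mathsf T}]+\sigma^2\operatorname{diag}(1,0,0),$$
which is positive definite for $\theta>0$. So $\Gamma$ has a unique minimizer.

If $Q<q_1$, this minimizer has $\lambda>0$. Otherwise the conditions $\partial_\theta\Gamma=0$ and $\partial_\lambda\Gamma\ge0$ would give $\theta\le\theta_Q$. But the convex function $\min_a\Gamma(\cdot,a,0)$ has negative derivative at $\theta_Q$.

Thus $\nabla\Gamma=0$ at the minimizer whenever $Q\le q_1$. That is,
$$EX=M,\qquad EX^2=Q,\qquad V:=\tau_Q/\theta=\sigma^2+\beta ET_\lambda'.$$
By the implicit function theorem, this solution continues smoothly in $(M,Q)$. Its value equals $\mathcal G$ wherever $\lambda\ge0$, and has derivatives
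$$\partial_M\mathcal G=\beta\Big(\frac1V-a\Big),\qquad\partial_Q\mathcal G=\frac\beta2\Big(\lambda-\frac1V+\frac1{v_Q}\Big)=\frac{\beta\lambda}2\Big(1-\frac\beta{v_QV}E\frac{g^2}{1+\lambda g}\Big),\tag{15}$$
where $g=1-X^2$. There are two cases.

If $Q<q_1(M)$, the maximizer is interior to $\Omega$ and both derivatives vanish. Then $(\tau_Q,V,v_Q)$ solves (8) with $\lambda>0$. It is stable by Corollary 3(ii).

If $Q=q_1(M)$, then $\lambda=0$ and $V=v_Q$. Were $\kappa>1$, (15) would make $\mathcal G(M,\cdot)$ strictly decreasing just below $Q$. So $\kappa\le1$.

In this case the zero of $e$ is also simple. Suppose instead that $\partial_qe(M,Q)=0$. As $q\uparrow Q$, the difference $\mathcal R(M,q)-\mathcal R(M,Q)$ is at least a positive multiple of $\int_q^Qe$, by (14). Local strong convexity of $\Gamma$ gives $\mathcal R(M,q)-\mathcal G(M,q)=O(e^2)$, while
$$e(M,q)^2\le2\sup_{[q,Q]}|\partial_qe|\int_q^Qe=o\Big(\int_q^Qe\Big).$$
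It would follow that $\mathcal G(M,q)>\mathcal G(M,Q)$, a contradiction.

Hence $q_1$ is smooth near $M$, and the derivative of $\mathcal G$ along its graph vanishes at $M$. Since $\partial_Q\mathcal G=0$, (15) gives $a=1/V$. We again have a stable solution of (8).

In both cases, $\beta\theta EGX=\theta\tau_Q-\sigma^2\theta^2$ shows that $\mathcal G_*=-\mathcal F$. Together with Step 1, this proves (a) for Gaussian codes.

Under the hypothesis of (b), every maximizer of $\mathcal G$ on $\Omega$ has $Q<q_1(M)$. The closure of the graph of $q_1$ therefore contains no maximizer. By upper semicontinuity, outside any neighbourhood of the maximizers the bound (12) stays a fixed amount below $\mathcal G_*$.

Near a maximizer, use its multipliers $(\theta,a,\lambda)$. Keep in $S$ only those $m$ whose empirical law is at distance at least $\delta$ from all the optimal laws. The function maximized in $\phi_\lambda$ is $1$-strongly concave, so (13) improves by
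$$\tfrac12\sum_k\big(m_k-T_\lambda(a-h_k)\big)^2\ge\tfrac12K(\delta-o(1))^2$$
with high probability. Such $m$ cannot minimize $F$. Finally, $X$ has the sign of $1+\tau G$ and no atom at $0$. This proves (b) for Gaussian codes.

*Step 4: binary codes.* Step 1 already covers them. We transfer the lower bounds by Lindeberg's method, as in [19]. Fix any deterministic subset of the grid, and consider $\mathsf L[-NF]$ on it.

Put $w_\mu=(y-Am)_\mu$. The third derivative of $\mathsf L$ in $s_{\mu k}$ is at most a constant times $N^{-3/2}$ times the Gibbs average of $1+|w_\mu|^3$. The factor $e^{-\ell w_\mu^2/2\sigma^2}$ decreases in $|w_\mu|$, so deleting chip $\mu$ from the Gibbs measure can only increase this average. After the deletion the measure is independent of row $\mu$, and the moments of $w_\mu$ are bounded.

Replacing the $NK$ entries one at a time therefore changes $E\mathsf L/N$ by $O(N^{-1/2})$. Deleting a chip changes $\mathsf L$ by at most the average of $w_\mu^2/2\sigma^2$ under the same measure. The Efron–Stein inequality then gives $\mathrm{Var}(\mathsf L/N)=O(1/N)$.

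Since $-F$ is bounded above, the Gaussian bounds hold in expectation, and hence for binary codes. We apply this to the whole grid for (a), and to the points far from the optimal laws for (b). ∎

These results concern the microscopic instability that motivated SP. We have not shown that the natural iteration of the three macroscopic variables always converges. Outside the setting of Theorem 5(c), we have also not shown that an uninformed run reaches the minimizing triple. Finally, stability does not by itself determine the bit error rate, and the best choice of $x<0$ for detection remains open.
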